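Claude

*Autonomous unpublished manuscript*

Article

# Separating Spatial Correlation from Heterogeneity in the Spatial Single-Index Varying-Coefficient Model: A Sharp Efficiency Bound with a Boundary Term

**Abstract:** When regression coefficients vary with location, the spatial lag of a trend is almost another trend. We determine how well the two can be separated in the spatial single-index varying-coefficient model. The $n$ sites form a grid in a convex region of $\mathbb R^m$, $m\ge2$. The weights are row-normalized distance weights of range $b$, with $nb^m\to\infty$ and $b\log n\to0$. We assume smooth coefficient functions, bounded i.i.d. covariates with an intercept, and a nondegeneracy condition on the boundary. For Gaussian errors, the efficient information for the autoregressive parameter is asymptotically $c_1b^{-m}+c_2nb^3$, with explicit constants, and we construct an estimator attaining the bound. The second term comes entirely from the boundary. In the plane, the optimal error therefore rises to $n^{-1/5}$ as the number of neighbours grows to $n^{3/5}$, and then falls again. For nonzero correlation and symmetric unimodal sub-Gaussian errors, the unpenalized exponential squared loss estimator over a bounded smoothness class is consistent exactly when $nb^{m+3}\to\infty$.

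**Keywords:** spatial single-index varying-coefficient model; efficiency bound; edge effect; exponential squared loss

## 1. Introduction

The spatial autoregressive (SAR) model [1] explains the similarity of nearby responses by their interaction. Nearby responses may also be similar because the regression relation changes smoothly over the region. These two explanations are called spatial correlation and spatial heterogeneity.

Semiparametric SAR models can accommodate both. Ref. [2] treated the partially linear model, and Ref. [3] treated a single-index model. Ref. [4] proposed the spatial single-index varying-coefficient model, in which the index is a projection of the location itself, and fitted it with the exponential squared loss of [5]. Its theorems concern the index and the coefficient functions, and give no rate for the autoregressive parameter $\rho$.

Using location as the index raises a question: how well can this model distinguish correlation from heterogeneity? Away from the boundary, a distance-weighted average of a function of $\alpha^Tu$ is again a function of $\alpha^Tu$. The lagged trend is thus absorbed by the unknown intercept function, and the rank conditions behind root-$n$ theory fail. Ref. [6] recently documented a similar competition between the lag and a smooth function of the coordinates. Its limit theory uses a fixed basis and assumes a rank condition.

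The closest rate results concern parametric models with $k\to\infty$ neighbours per site. Ref. [7] proved that least squares is consistent in the absence of asymptotic collinearity. Under collinearity, Ref. [8] obtained the slower rate $\sqrt{k/n}$ for quasi-maximum likelihood. For covariates independent of the network, Ref. [9] gave lower bounds of that order, and Ref. [10] found a nonvanishing bias in least squares. In those collinear settings, larger neighbourhoods make estimation harder.

We show that the boundary reverses this conclusion for the model of [4]. Edge effects are usually treated as a defect to be corrected [11]. It is known, however, that irregularity of a network can identify peer effects [12], and that a normalized kernel average responds to the normal derivative at a boundary [13]. We combine these two ideas and compute the resulting information. Under the conditions of Section 3, the contributions are as follows.

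1. We find the efficiency bound for $\rho$ under Gaussian errors, including its constant, and attain it with the index and all coefficient functions unknown. The rate is faster than $\sqrt{k/n}$ exactly when $k\gg n^{3/(m+3)}$.
2. We show that the single index matters. In the plane, with a smooth kernel, the improvement is impossible over a class of unrestricted $C^2$ trends.
3. We find the asymptotic bias of the unpenalized exponential squared loss estimator, and hence its exact consistency threshold.

Section 2 defines the estimators, and Section 3 states the theorems. Section 4 gives the algorithm, Section 5 works out an example, and Section 6 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $U_1,\dots,U_n$ be the points of the grid $h^{-1}\mathbb Z^m$ in a region $\Omega$ of volume one, so that $n\sim h^m$. The model of [4] is

$$y_i=\rho\sum_{j=1}^nw_{ij}y_j+z_i^Tg(\alpha^TU_i)+\varepsilon_i,\qquad |\alpha|=1,\tag{1}$$

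where $g=(g_1,\dots,g_q)^T$ is unknown. We take $z_{i1}=1$ and call $f(u)=g_1(\alpha^Tu)$ the trend. For a kernel $\kappa$ and a range $b=b_n$, the weights are

$$w_{ii}=0,\qquad w_{ij}=\frac{\kappa((U_i-U_j)/b)}{\sum_{l\ne i}\kappa((U_i-U_l)/b)}\quad(j\neq i).$$

Write $k=nb^m$, which is the order of the number of neighbours, and $G(\lambda)=W(I-\lambda W)^{-1}$. Fix $\bar\rho\in(0,1)$ and an integer $r>(m+1)/2$. In the plane we may take $r=2$.

### 2.2. Basis Function Expansion

Set $K=\lceil n^{1/(m+1)}\rceil$.

**Step 1.** We obtain a rough direction by the average derivative idea of [14]. Fix smooth functions $\zeta_1,\zeta_2,\dots$, compactly supported in the interior of $\Omega$, whose span is dense in $L^2(\Omega)$. Put

$$\hat s_l=-h^{-m}\sum_iy_i\nabla\zeta_l(U_i).$$

Take the first $l\le n$ with $|\hat s_l|>1/\log n$. Let $\hat\alpha$ be the point nearest to $\hat s_l/|\hat s_l|$ in a prescribed maximal $K^{-1}$-separated subset of the sphere. If there is no such $l$, choose any point of this subset.

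**Step 2.** Cut $\Omega$ into $K$ slabs of equal width perpendicular to $\hat\alpha$. For each slab $\Gamma$, use the regressors $z_{ij}p(U_i)1\{U_i\in\Gamma\}$, where $j\le q$ and $p$ runs through the monomials of degree less than $r$ in all $m$ coordinates. Let $P$ be the orthogonal projection onto their span, and put $M=I-P$.

Using all $m$ coordinates absorbs the error in $\hat\alpha$. The slabs cross the whole region, so these regressors cannot absorb a signal concentrated along its boundary.

### 2.3. The Two Estimators

Let $\hat\sigma^2(\lambda)=\|M(y-\lambda Wy)\|^2/\operatorname{tr}M$. We use the recentred profile score of [15,16],

$$\Psi(\lambda)=(MWy)^T(y-\lambda Wy)-\hat\sigma^2(\lambda)\operatorname{tr}\{MG(\lambda)\}.\tag{2}$$

Define $\hat\rho$ as a root of $\Psi$ in $[-\bar\rho,\bar\rho]$, or as zero if there is none.

The second estimator uses the criterion of [4] without its penalty. With $\phi(t)=1-e^{-t^2/\gamma}$, minimize

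$$Q(\lambda,a,\tilde g)=\sum_i\phi\{y_i-\lambda(Wy)_i-z_i^T\tilde g(a^TU_i)\}\tag{3}$$

over $|\lambda|\le\bar\rho$, $|a|=1$ and $\tilde g$ in a class $\mathcal G_n$, to within a bounded tolerance. Denote the resulting value of $\lambda$ by $\check\rho$.

### 2.4. Estimation of the Variance

We estimate the variance of $\hat\rho$ by $1/\hat J_n$, where

$$\hat J_n=\|MWy\|^2/\hat\sigma^2(\hat\rho)+\operatorname{tr}G(\hat\rho)^2.\tag{4}$$

## 3. Theoretical Properties

Let $\nu$ be the outer normal and $S$ the surface measure on $\partial\Omega$. Define

$$\mathcal E=\int_{\partial\Omega}(\partial_\nu f)^2\,dS,\qquad \omega=\int_\Omega\operatorname{Var}\{z_1^Tg(\alpha^Tu)\}\,du.$$

Assumptions:

- **(C1)** $m\ge2$, and $\Omega$ is compact and convex. The kernel is a bounded radial probability density, nonincreasing in $|x|$ and zero for $|x|>1$. Moreover, $k\to\infty$ and $b\log n\to0$.
- **(C2)** $|\rho|<\bar\rho$, and $g$ and its derivatives up to order $r$ are bounded and continuous on $\mathbb R$.
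- **(C3)** The $z_i$ are i.i.d. and bounded, $z_{i1}=1$, $Ez_{ij}=0$ for $j\ge2$, and $Ez_iz_i^T$ is positive definite.
- **(C4)** The $\varepsilon_i$ are i.i.d. and independent of the covariates, with mean zero, variance $\sigma^2>0$ and finite fourth moment.
- **(C5)** $\mathcal E>0$, and $\Omega$ has no face of positive area perpendicular to $\alpha$.

The centring in (C3) is a reparametrization and does not affect $\hat\rho$. If $f$ is not constant, (C5) holds whenever $\alpha^T\nu\notin\{0,\pm1\}$ almost everywhere. By Fubini's theorem, this is true of almost every $\alpha$. On a square, it is true of every $\alpha$ not parallel to a side.

With $\hat\kappa$ the Fourier transform of $\kappa$, the interior constants are

$$A=\frac1{(2\pi)^m}\int\frac{\hat\kappa^2}{(1-\rho\hat\kappa)^2},\qquad A_1=\frac{\rho}{(2\pi)^m}\int\frac{\hat\kappa^2}{1-\rho\hat\kappa}.$$

The boundary constant comes from an equation on the half-line. Let $\kappa_1$ be the one-dimensional marginal of $\kappa$, and define

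$$(\Pi\chi)(t)=\frac{\int_0^\infty\kappa_1(s-t)\chi(s)\,ds}{\int_0^\infty\kappa_1(s-t)\,ds},\qquad \chi_0(t)=(\Pi\,\mathrm{id})(t)-t,\qquad t\ge0.$$

Thus $\chi_0(t)$ is the mean inward displacement from a point at depth $t$ to its neighbours. Let $\chi_\rho=\sum_{j\ge0}\rho^j\Pi^j\chi_0$, the bounded solution of $\chi=\chi_0+\rho\Pi\chi$, and set

$$B=\frac1{(1-\rho)^2}\int_0^\infty\chi_\rho(t)^2\,dt.$$

Both $A$ and $B$ are finite and positive, and $A_1$ has the sign of $\rho$. The information is

$$\boxed{J_n=A\Big(2+\frac{\omega}{\sigma^2}\Big)b^{-m}+\frac{B\,\mathcal E}{\sigma^2}\,nb^3.}\tag{5}$$

**Theorem 1.** *Under (C1)–(C5),*

$$\sqrt{J_n}(\hat\rho-\rho)\xrightarrow{L}N(0,1),\qquad \hat J_n/J_n\xrightarrow{P}1.$$

*The same holds if $(\rho,\alpha,g)$ depends on $n$ and converges, with $g$ converging in $C^r$, to a parameter satisfying (C2) and (C5). The constants in (5) are then evaluated at the limit.*

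For Gaussian errors, neither the rate nor the constant can be improved. Let $\mathcal U_n(R)$ consist of the parameters with $|\tilde\rho-\rho|+|\tilde\alpha-\alpha|+\|\tilde g-g\|_{C^r}\le R/\sqrt{J_n}$.

**Theorem 2.** *Assume (C1)–(C5) and Gaussian errors. Let $\mathcal L\geq0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $T_n$ satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\mathcal U_n(R)}E\,\mathcal L\{\sqrt{J_n}(T_n-\tilde\rho)\}\ge E\,\mathcal L(Z),\qquad Z\sim N(0,1).$$

*Equality holds for $\hat\rho$. The lower bound remains valid when $\alpha,g_2,\dots,g_q$ and $\sigma^2$ are known.*

The next result shows what is lost without the single index.

**Theorem 3.** *Assume (C1)–(C5), Gaussian errors and $\kappa\in C^r(\mathbb R^m)$. Enlarge the model by allowing any trend $\tilde f$ with $\|\tilde f-f\|_{C^r(\Omega)}\le1$. There is $c>0$ such that, for all large $n$,*

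$$\inf_{T_n}\sup_{|\tilde\rho|\le\bar\rho,\ \tilde f}\Pr\big\{|T_n-\tilde\rho|\ge c\min(b^{m/2},b^{r-1})\big\}\ge\tfrac14.$$

For $m=r=2$, this lower bound has order $b=\sqrt{k/n}$, so the whole gain in rate disappears.

For the exponential squared loss we need one further condition.

- **(C6)** The errors are sub-Gaussian with a symmetric unimodal density, and $\gamma>0$ is fixed. The classes $\mathcal G_n$ lie in a fixed ball of $C^2$. Every function of $C^2$ norm at most $3\|g\|_{C^2}/(1-\bar\rho)$ is within $Cn^{-1/3}$ of a member of $\mathcal G_n$, uniformly on $|t|\le\max_\Omega|u|$.

One may take a sufficiently large $C^2$ ball, or the cubic splines in it with at least $n^{1/6}$ equally spaced knots. Put $\tau=E\varepsilon_1\phi'(\varepsilon_1)$ and $\beta=E\phi''(\varepsilon_1)$. Both are positive.

**Theorem 4.** *Under (C1)–(C6),*

$$\check\rho=\Big[\rho+\frac\tau\beta\cdot\frac{A_1}{A(\sigma^2+\omega)+B\mathcal E\,nb^{m+3}}\Big]+o_p(1),$$

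*where the brackets denote projection onto $[-\bar\rho,\bar\rho]$. If $\rho\ne0$, then $\check\rho$ is consistent if and only if $nb^{m+3}\to\infty$.*

For Gaussian errors, Stein's identity gives $\tau/\beta=\sigma^2$. The asymptotic bias is then the same for every fixed $\gamma$.

## 4. Algorithm

The efficient estimator requires no optimization over the index. The proof of Theorem 1 shows that $\Psi$ is strictly decreasing with probability tending to one, so bisection applies.

**Algorithm 1.** Efficient estimation of the spatial parameter

1. Compute $\hat\alpha$ and the slabs as in Section 2.2.
2. Regress $y$ and $Wy$ on the basis within each slab, obtaining $My$ and $MWy$.
3. Solve $\Psi(\lambda)=0$ by bisection.
4. Report $\hat\rho\pm1.96\,\hat J_n^{-1/2}$.

Under (C1)–(C5), this interval has asymptotic level 95%, whichever term of (5) dominates.

## 5. A Worked Example

This section evaluates the asymptotic formulas and reports no simulation. Table 1 collects the planar rates, each under the conditions of its theorem.

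**Table 1.** Results for $m=r=2$ and $k=n^\vartheta$.

| | $0<\vartheta\le3/5$ | $3/5<\vartheta<1$ |
|---|---|---|
| Optimal error (Theorems 1 and 2) | $n^{-(1-\vartheta)/2}$ | $n^{-(3\vartheta-1)/4}$ |
| Lower bound for an unrestricted trend (Theorem 3) | $n^{-(1-\vartheta)/2}$ | $n^{-(1-\vartheta)/2}$ |
| Exponential squared loss, $\rho\ne0$ (Theorem 4) | inconsistent | consistent |

Take the unit square, equal weights within distance $b$, $q=1$, $\sigma=1$ and $\rho=0$. Then $A=1/\pi$ and

$$\chi_0(t)=\frac{\frac23(1-t^2)^{3/2}}{\frac\pi2+\arcsin t+t\sqrt{1-t^2}}\quad(0\le t\le1),\qquad B\approx0.050.$$

We borrow $\alpha=(0.6,0.8)^T$ from [4], and use its coefficient function $3t^2$ as $g_1$ on the index range. This gives $\mathcal E\approx47.75$ and $J_n\approx0.637\,b^{-2}+2.39\,nb^3$. The least informative range is $b\approx0.71\,n^{-1/5}$.

## 6. Summary

On a grid in a convex region, and under (C1)–(C5), two sources of information separate correlation from single-index heterogeneity. Local random fluctuations contribute order $b^{-m}$, and the response of the trend to the boundary contributes order $nb^3$. Algorithm 1 uses both and is efficient for Gaussian errors. Under (C6), the exponential squared loss recovers a nonzero $\rho$ exactly when the boundary contribution dominates.

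We have not treated irregular sites, fixed ranges or penalized variable selection. Nor do the results cover bounded neighbourhoods, such as the paired weights simulated in [4].

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants and $n$ is large. Lemmas A1–A5 allow convergent parameter sequences as in Theorem 1, with limits referring to the limiting parameter. Put $G=G(\rho)$ and $N=b^{-m}+nb^3$. Since $N\ge n^{m/(m+3)}\ge n^{2/5}$,

$$J_n\asymp N=o(n),\qquad K+n^{1/3}+n/k^2=o(N).\tag{A1}$$

If $(a_i,a_i')$ are independent centred pairs with bounded fourth moments, expanding the square gives, for any deterministic matrix $V$,

$$\operatorname{Var}\Big(\sum_{i,l}V_{il}a_ia'_l\Big)\le C\|V\|_F^2.\tag{A2}$$

### Appendix A.1. The Related Lemmas

The signed distance to the boundary is the concave function

$$d(u)=\min_{|e|=1}\Big\{\max_{u'\in\Omega}e^Tu'-e^Tu\Big\}.\tag{A3}$$

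Write $d_i=d(U_i)$ and $\theta_i=\bar\rho^{\,d_i/b}$.

**Lemma A1.** *(i) A ball centred in $\Omega$, of radius $R\in[cb,1]$, contains $\asymp nR^m$ sites.*

*(ii) The sum of $\theta_i$ over a ball of radius $R\ge b$ is at most $CnbR^{m-1}$. In particular, $\sum_i\theta_i\le Cnb$.*

*(iii) The measures $(nb)^{-1}\sum_i\theta_i\delta_{(U_i,d_i/b)}$ converge weakly to $dS\otimes\bar\rho^{\,t}dt$, supported on $\partial\Omega\times[0,\infty)$.*

**Proof of Lemma A1.** By convexity, the intersection of the ball in (i) with $\Omega$ contains a ball of radius $cR$. Since $hb\to\infty$, (i) follows.

The level sets of $d$ bound convex sets, so their area inside a ball of radius $2R$ is at most $CR^{m-1}$. Attach a cube of side $1/h$ to each site. The coarea formula shows that a ball of radius $R$ contains at most $C(1+t)nbR^{m-1}$ sites with $d_i\le tb$. Summing over integer $t$ gives (ii), as well as tightness in (iii).

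Now take a continuous, compactly supported test function. Within a cube, $d/b$ varies by $o(1)$, and the cubes meeting $\partial\Omega$ have total volume $O(1/h)=o(b)$. We may therefore replace the sum by an integral over $\Omega$ and apply the coarea formula. The bodies $\{d\ge tb\}$ converge to $\Omega$. Surface measure on the boundary is weakly continuous under Hausdorff convergence of convex bodies with interior [17, Section 4.2]. This proves (iii). $\square$

**Lemma A2.** *Uniformly in $j\ge1$ and $|\lambda|\le\bar\rho$, the matrices $W^j$ and $G(\lambda)$ have real eigenvalues, bounded absolute row and column sums, and entries $O(1/k)$. Their operator norms are thus $O(1)$, and their squared Frobenius norms are $O(b^{-m})$. Along any sites with $d_i/b\to\infty$,*

$$kG_{ii}\to A_1,\qquad k(G^2)_{ii}\to A,\qquad k(G^TG)_{ii}\to A.$$

*Consequently, $b^m\operatorname{tr}G\to A_1$, while $b^m\operatorname{tr}G^2$ and $b^m\operatorname{tr}G^TG$ tend to $A$.*

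**Proof of Lemma A2.** The denominators of the weights are $\asymp k$ by Lemma A1(i), and $W$ is a stochastic matrix reversible with respect to them. Hence its eigenvalues are real and $(W^j)_{il}\le C(W^j)_{li}$. Also, $(W^j)_{il}\le\max_{i',l'}w_{i'l'}\le C/k$. The series $G(\lambda)=\sum_{j\ge1}\lambda^{j-1}W^j$ transfers these bounds to $G(\lambda)$.

Paths of fixed length from a site with $d_i/b\to\infty$ use only translation-invariant, symmetric weights. Riemann sums give $k(W^j)_{ii}\to\kappa^{*j}(0)=(2\pi)^{-m}\int\hat\kappa^j$ for $j\ge2$. Summing the dominated series proves the three limits. Only $o(n)$ sites have $d_i\le\sqrt b$, which gives the trace limits. $\square$

For a function $F$ on $\mathbb R$, write $\mathbf F=(F(\alpha^TU_i))_i$. Also write $\mathbf f=(f(U_i))_i$. The next lemma splits the lagged trend into a function of the index and a boundary layer.

**Lemma A3** (Boundary Layer). *There are a function $\ell$ and a vector $v$ such that $G\mathbf f=\boldsymbol\ell+v$ and*

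$$\|\ell\|_{C^j}\le\frac{\|g_1\|_{C^j}}{1-\bar\rho}\ \ (j\le r),\qquad |v_i|\le Cb\theta_i,\qquad \|v\|^2=(B\mathcal E+o(1))\,nb^3.$$

*Moreover, $F=g_1+\rho\ell$ satisfies $F'=g_1'/(1-\rho)+O(b)$ uniformly.*

**Proof of Lemma A3.** Let $X$ take values $x\in h^{-1}\mathbb Z^m\setminus\{0\}$ with probabilities proportional to $\kappa(x/b)$. The operator $(T\psi)(t)=E\psi(t+\alpha^TX)$ commutes with differentiation and is a contraction in the supremum norm. Set

$$F=(I-\rho T)^{-1}g_1,\qquad \ell=TF.$$

This gives the bounds on $\ell$. The assertion about $F'$ follows from $|T^jg_1'-g_1'|\le Cjb$.

Put $e=W\mathbf F-\boldsymbol\ell$. Then $e_i=0$ when $d_i>b$. Since $EX=0$, Taylor's formula gives

$$e_i=F'(\alpha^TU_i)\,\alpha^T\sum_jw_{ij}(U_j-U_i)+O(b^2).\tag{A4}$$

From $\mathbf f=(I-\rho W)\mathbf F+\rho e$, we obtain $G\mathbf f=\boldsymbol\ell+v$ with $v=\sum_{j\ge0}\rho^jW^je$. The entry $(W^je)_i$ is $O(b)$ and vanishes for $d_i>(j+1)b$. Hence $|v_i|\le Cb\theta_i$.

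Almost every $p\in\partial\Omega$ has a unique outer normal $\nu$. Suppose that $U_i\to p$ and $d_i/b\to t$. The minimizers in (A3) tend to $\nu$ as $u\to p$, so

$$d(U_i+bx)/b\to t-\nu^Tx$$

locally uniformly in $x$. The rescaled region thus converges to a half-space. By Riemann sums, $b^{-1}\sum_jw_{ij}(U_j-U_i)\to-\chi_0(t)\nu$, and the rescaled depth of a $W$-neighbour has the limiting transition kernel $\Pi$. Induction on $j$, starting from (A4) and applied to all such sequences of sites, gives

$$\frac{(W^je)_i}b\to-\frac{\partial_\nu f(p)}{1-\rho}(\Pi^j\chi_0)(t).$$

Summing the series yields $v_i/b\to-\partial_\nu f(p)\chi_\rho(t)/(1-\rho)$.

The numbers $v_i^2/(b^2\theta_i)$ are bounded, and they converge along every sequence of sites approaching almost any $(p,t)$. Lemma A1(iii) and the extended continuous mapping theorem [18, Theorem 1.11.1] now give $\|v\|^2/(nb^3)\to B\mathcal E$. $\square$

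Put $x_i=z_i^Tg(\alpha^TU_i)-f(U_i)$ and $\eta=x+\varepsilon$. The $\eta_i$ are independent and centred, and

$$Wy=\boldsymbol\ell+\xi,\qquad \xi=v+G\eta.\tag{A5}$$

Lemmas A2 and A3 give

$$D:=E\|\xi\|^2=A(\sigma^2+\omega)b^{-m}+B\mathcal Enb^3+o(N),\qquad D+\sigma^2\operatorname{tr}G^2\sim\sigma^2J_n.\tag{A6}$$

**Lemma A4.** *(i) For bounded measurable $\psi$, $\sum_i\xi_i^2\psi(\varepsilon_i)=D\,E\psi(\varepsilon_1)+o_p(N)$. Also, $\sum_i|\xi_i|^3=o_p(N)$.*

*(ii) The variable $\Lambda=\xi^T\varepsilon-\sigma^2\operatorname{tr}G$ satisfies $\Lambda/(\sigma^2\sqrt{J_n})\xrightarrow{L}N(0,1)$.*

**Proof of Lemma A4.** (i) Truncate the series for $G$ after $L$ terms and delete its diagonal. The resulting vector $\xi^L$ satisfies

$$E\|\xi-\xi^L\|^2\le C(\bar\rho^{2L}b^{-m}+n/k^2).$$

Each $\xi_i^L$ is independent of $\varepsilon_i$, and $E(\xi_i^L)^4\le C(v_i^4+k^{-2})$. Each term $(\xi_i^L)^2\psi(\varepsilon_i)$ is independent of all but $CL^mk$ others. The variance of their sum is therefore at most

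$$CL^mk(nb^5+n/k^2)=CL^m(n^2b^{m+5}+b^{-m})=o(N^2).$$

Let $n\to\infty$ and then $L\to\infty$. For the second assertion, $E\sum_i|\xi_i|^3\le C(nb^4+nk^{-3/2})=o(N)$.

(ii) The term $\sum_iG_{ii}(\varepsilon_i^2-\sigma^2)$ has variance $O(n/k^2)$ and is negligible. Given the covariates, the rest of $\Lambda$ is a multilinear polynomial of degree two in the errors. Its variance is

$$\sigma^2\|v+Gx\|^2+\sigma^4(\operatorname{tr}G^TG+\operatorname{tr}G^2)+o(N)=\sigma^4J_n+o_p(N),$$

where the argument of (i) is applied to $v+Gx$. The sum of the squared coefficients involving any one error, called its influence, is $O(1)$.

We use the invariance principle [19, Theorem 2.1]. It concerns multilinear polynomials of bounded degree in independent standardized variables with bounded third absolute moments. If the ratio of maximal influence to variance tends to zero, replacing the variables by Gaussians changes the distribution function by $o(1)$, uniformly.

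After that replacement and a rotation, our polynomial is $\sum_j\{a_jZ_j+a_j'(Z_j^2-1)\}$, with $\max_j|a'_j|=O(1)$. Each of its cumulants of order at least three is $O_p(N)$. After division by $\sqrt N$ these cumulants vanish, which proves (ii). $\square$

**Lemma A5.** *Construct $P$ from a deterministic direction $a$ with $\min_\pm|a\pm\alpha|\le2/K$. Then*

$$\|M\boldsymbol\ell\|+\|M(\mathbf f+x)\|=o(1),\qquad \|Pv\|^2+\|PGx\|^2+\|PG\varepsilon\|^2=o_p(N).$$

**Proof of Lemma A5.** On a slab, $\alpha^Tu$ varies by $O(1/K)$. Taylor polynomials in $\alpha^Tu$ belong to the basis span and have error $O(K^{-r})$. Since $nK^{-2r}\to0$, the first assertion follows. Also, $E\|PG\varepsilon\|^2\le CK$, because $P$ is independent of $\varepsilon$ and has rank $O(K)$.

Each slab $\Gamma$ contains a ball of radius $c/K$: contract a fixed ball of $\Omega$ toward a point of $\Omega$ on the middle hyperplane of $\Gamma$. By John's theorem, an affine map places $\Gamma$ between concentric balls of radii $1$ and $m$. This map sends grid cubes to sets of diameter $O(K/h)=o(1)$. Hence, uniformly over slabs:

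- the number of sites satisfies $n_\Gamma\ge c(h/K)^m\ge cn^{1/(m+1)}$;
- the fraction of sites in any convex subset differs from its volume fraction by $o(1)$;
- by equivalence of norms on polynomials, there is a polynomial basis, orthonormal over the sites of $\Gamma$, with $|p(U_i)|\le Cn_\Gamma^{-1/2}$.

The Gram matrix of the regressors $p(U_i)z_{ij}$ in a slab has expectation $I\otimes Ez_1z_1^T$. Hoeffding's inequality and a union bound show that all these matrices have eigenvalues at least $c$, with probability tending to one. On that event, for every vector $w$,

$$\|Pw\|^2\le C\sum_{\Gamma,p,j}\Big(\sum_{U_i\in\Gamma}p(U_i)z_{ij}w_i\Big)^2.\tag{A7}$$

Take $w=Gx$. For $j=1$, each inner sum has second moment $O(1)$. For $j\ge2$, it has variance $O(1)$ by (A2), and squared mean at most $C\sum_{U_i\in\Gamma}G_{ii}^2$. Thus $\|PGx\|^2=O_p(K+n/k^2)=o_p(N)$.

For $w=v$, (A7) gives

$$\|Pv\|^2\le Cb^2\sum_\Gamma\bar\theta_\Gamma\sum_{U_i\in\Gamma}\theta_i,$$

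where $\bar\theta_\Gamma\le1$ is the average of $\theta_i$ in $\Gamma$. Fix a small $\epsilon>0$, and suppose that $\Gamma$ contains a point $u_0$ with $d(u_0)\ge\epsilon$. The set $\sqrt b\,u_0+(1-\sqrt b)\Gamma$ contains a fraction $1-o(1)$ of its sites, and on this set $d\ge\epsilon\sqrt b$ by concavity. Hence $\bar\theta_\Gamma\to0$ uniformly over such slabs, and they contribute $o(nb^3)$.

For large $n$, all other slabs lie in the closed set $E_\epsilon$ of points whose index is not interior to $\{\alpha^Tu:d(u)\ge2\epsilon\}$. By Lemma A1(iii), they contribute at most $Cnb^3\{S(E_\epsilon\cap\partial\Omega)+o(1)\}$. As $\epsilon\downarrow0$, the set $E_\epsilon$ decreases to the two extreme faces in direction $\alpha$. These have area zero by (C5). $\square$

### Appendix A.2. Proof of Main Theorems

**Proof of Theorem 1.** By Lemma A3, $Ey=\mathbf F+\rho v$. On the support of a fixed $\zeta_l$, we have $|v_i|\le C\bar\rho^{\,c/b}=o(1/n)$, because $b\log n\to0$. The covariance matrix of $y$ has bounded norm. Riemann summation and integration by parts give

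$$\hat s_l=\alpha\int F'(\alpha^Tu)\zeta_l(u)\,du+O_p(n^{-1/m}).$$

Since $f$ is not constant, the integral has a nonzero limit for some $l_0$. With probability tending to one, the selected $l$ is at most $l_0$. Its direction then differs from $\pm\alpha$ by $O_p(n^{-1/m}\log n)=o_p(1/K)$.

With probability tending to one, $\hat\alpha$ is therefore among the boundedly many prescribed points within $2/K$ of $\pm\alpha$. Following Le Cam's discretization argument, it suffices to prove, for each deterministic sequence of such points, that

$$\hat\rho-\rho=\frac{\Lambda}{\sigma^2J_n}+o_p(N^{-1/2}),\qquad \hat J_n/J_n\xrightarrow{P}1.\tag{A8}$$

Lemmas A4 and A5 give $\|MWy\|^2=D+o_p(N)$. Conditioning on the covariates and using (A2), we get $\hat\sigma^2(\rho)=\sigma^2+O_p(n^{-1/2})$. Uniformly in $\lambda$, $\operatorname{tr}MG(\lambda)=O(b^{-m}+K)=O(N)$. Replacing $\hat\sigma^2(\rho)$ by $\sigma^2$ therefore changes $\Psi(\rho)$ by $O_p(N/\sqrt n)=o_p(\sqrt N)$.

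Next, $(MWy)^T(\mathbf f+x)=o_p(\sqrt N)$ and $(M\boldsymbol\ell)^T\varepsilon=o_p(1)$. Hence

$$\Psi(\rho)=\Lambda-\{\xi^TP\varepsilon-\sigma^2\operatorname{tr}PG\}+o_p(\sqrt N).$$

Given the covariates, the expression in braces has mean zero and variance at most $C\{\|P(v+Gx)\|^2+\|PG\|_F^2\}=o_p(N)$. Thus $\Psi(\rho)=\Lambda+o_p(\sqrt N)$.

It follows that $(MWy)^T(y-\lambda Wy)=O_p(N)$ uniformly in $\lambda$, so the derivative of $\hat\sigma^2$ is $O_p(N/n)=o_p(1)$. Since $G'(\lambda)=G(\lambda)^2$ and $\operatorname{tr}PG(\lambda)^2=O(K)$,

$$\Psi'(\lambda)=-D-\sigma^2\operatorname{tr}G(\lambda)^2+o_p(N)$$

uniformly. The trace is nonnegative and is $Cb^{-m}$-Lipschitz in $\lambda$, while $D\asymp N$. With probability tending to one, $\Psi$ therefore has a unique root, and this root is within $O_p(N^{-1/2})$ of $\rho$. The mean value theorem and (A6) give (A8). Lemma A4(ii) completes the proof. $\square$

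**Proof of Theorem 2.** For fixed $t$, put $\delta=t/\sqrt{J_n}$ and replace $(\rho,g_1)$ by $(\rho+\delta,g_1-\delta\ell)$. This parameter belongs to $\mathcal U_n(C|t|)$. By (A5), its residual vector is $\varepsilon-\delta\xi$. The log likelihood ratio is

$$\log\det(I-\delta G)+\frac{\delta\,\xi^T\varepsilon}{\sigma^2}-\frac{\delta^2\|\xi\|^2}{2\sigma^2}.\tag{A9}$$

By Lemma A2, the first term is $-\delta\operatorname{tr}G-\frac12\delta^2\operatorname{tr}G^2+O(|\delta|^3b^{-m})$. Lemma A4 and (A6) reduce (A9) to

$$tZ_n-t^2/2+o_p(1),\qquad Z_n\xrightarrow{L}N(0,1).$$

For experiments with this expansion, the Hájek–Le Cam theorem [18, Theorem 3.11.5] bounds the local asymptotic minimax risk for $t$ from below by $E\mathcal L(Z)$. Only $\rho$ and $g_1$ have been varied. Equality for $\hat\rho$ follows because Theorem 1 holds along every sequence in $\mathcal U_n(R)$. $\square$

**Proof of Theorem 3.** We interpolate the entire lagged trend, including its boundary layer. Put $\mu=(I-\rho W)^{-1}\mathbf f$ and

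$$V(u)=\frac{\sum_j\kappa((u-U_j)/b)\mu_j-\kappa(0)f(u)}{\sum_j\kappa((u-U_j)/b)-(1-\rho)\kappa(0)}.$$

The identity $\mu_i=f(U_i)+\rho(W\mu)_i$ shows that $V(U_i)=(W\mu)_i=(G\mathbf f)_i$. The denominator is $\asymp k$ on $\Omega$, and its derivatives of order $l$ are $O(kb^{-l})$.

Fix $u_0\in\Omega$ and set $c_0=f(u_0)/(1-\rho)$. The series for $\mu$ gives $\mu_j-c_0=O(b)$ when $|U_j-u_0|\le b$. The numerator of $V-c_0$ is

$$\sum_j\kappa((u-U_j)/b)(\mu_j-c_0)-\kappa(0)\{f(u)-f(u_0)\}.$$

Its derivatives of order $l\le r$ at $u_0$ are $O(kb^{1-l})$. The quotient rule yields $\|V\|_{C^r(\Omega)}\le Cb^{1-r}$.

For $\delta=c\min(b^{m/2},b^{r-1})$ with small $c$, the alternative $(\rho+\delta,f-\delta V)$ is therefore admissible. Its residual vector is $\varepsilon-\delta G\eta$. Take expectations in (A9), with $G\eta$ in place of $\xi$. The Kullback–Leibler divergence is at most $C\delta^2b^{-m}\le1/2$. By Pinsker's inequality and Le Cam's two-point bound, any estimator has error at least $\delta/2$ with probability at least $1/4$ under one of the two parameters. $\square$

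**Proof of Theorem 4.** Put $\delta=\lambda-\rho$ and

$$H(u)=\tilde g(a^Tu)-g(\alpha^Tu)+\delta\,\ell(\alpha^Tu)(1,0,\dots,0)^T.$$

Write $\Delta_i=z_i^TH(U_i)$ and $\|H\|^2=\sum_i|H(U_i)|^2$. The residuals in (3) are $\varepsilon_i-\delta\xi_i-\Delta_i$. The functions $H$ are uniformly bounded in $C^2(\Omega)$. By (C6) and Lemma A3, every $\lambda$ admits a choice with $\|H\|^2=O(n^{1/3})$.

*(i) A uniform bound.* A univariate $C^2$ ball on a bounded interval has supremum-norm entropy $O(\epsilon^{-1/2})$ [18, Theorem 2.7.1]. Discretizing $a$ and $\delta$ as well gives an $n^{-2/3}$-net of the functions $H$ with at most $\exp(Cn^{1/3})$ elements.

Suppose that $X(H)$ is centred sub-Gaussian with variance proxy $C\|H\|^2$ for each $H$, and is $O_p(n)$-Lipschitz in the supremum norm. A union bound over the net gives, uniformly,

$$|X(H)|\le O_p(1)\,(n^{1/6}\|H\|+n^{1/3}).\tag{A10}$$

*(ii) Localization.* Let $\Phi(t)=E\phi(\varepsilon_1-t)$. A symmetric unimodal density is a mixture of uniform densities on intervals $[-s,s]$. For each of these,

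$$\Phi'(t)=\frac{\phi(s+t)-\phi(s-t)}{2s}>0\quad(t>0),\qquad \Phi''(0)=\frac{\phi'(s)}s>0.$$

Hence $\beta>0$ and $\Phi(t)-\Phi(0)\asymp t^2$ on bounded sets. The sum $R(H)=\sum_i\{\phi(\varepsilon_i-\Delta_i)-\phi(\varepsilon_i)\}$ thus has mean $\asymp\|H\|^2$. Hoeffding's inequality and (A10) give

$$c\|H\|^2-O_p(n^{1/3})\le R(H)\le C\|H\|^2+O_p(n^{1/3}).\tag{A11}$$

Since $E\phi'(\varepsilon_1)=0$, (A2) gives $\sum_i\xi_i\phi'(\varepsilon_i)=\tau\operatorname{tr}G+O_p(\sqrt N)$. With $Q_0=\sum_i\phi(\varepsilon_i)$, boundedness of $\phi''$ gives

$$Q-Q_0=R(H)-\delta\sum_i\xi_i\phi'(\varepsilon_i)+O(\|\xi\|\|H\|+\|\xi\|^2).$$

The minimizer therefore has $\|H\|^2=O_p(N)$. We may work uniformly on $\|H\|^2\le C_0N$, with $C_0$ fixed and arbitrary. Since $N=o(n)$, the Arzelà–Ascoli theorem shows that $H\to0$ in $C^1(\Omega)$, uniformly on this set.

*(iii) Expansion.* Put $\pi_i=\phi''(\varepsilon_i)\Delta_i$. Taylor's formula and Lemma A4(i) give

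$$Q-Q_0=R(H)-\delta\tau\operatorname{tr}G+\tfrac12\beta D\delta^2+\delta\sum_i\xi_i\pi_i+o_p(N).\tag{A12}$$

Indeed, the Taylor remainder is bounded by $C\sum_i(|\xi_i|^3+\xi_i^2|\Delta_i|+|\xi_i|\Delta_i^2)=o_p(N)$. Decompose the cross term as

$$\sum_i\xi_i\pi_i=\sum_{i\ne l}\pi_iG_{il}\eta_l+\sum_iv_i(\pi_i-E\pi_i)+\sum_iG_{ii}\eta_i\pi_i+\beta\sum_iv_iH_1(U_i).$$

Split the first sum into $i<l$ and $i>l$. Each part is a martingale in $l$, taken in increasing or decreasing order. The predictable coefficient of $\eta_l$ is bounded by $C\sum_i|G_{il}||H(U_i)|$. The squares of these bounds sum to at most $C\|H\|^2$, so (A10) applies. It also applies to the second sum, by Hoeffding's inequality. The third sum is $O_p(\sqrt n/k)\|H\|$. By (A1), all three are $o_p(N)$.

For the last sum, fix $L\ge1$ and put

$$\tilde\theta_l=\frac1{n(Lb)^m}\sum_{i:\,|U_i-U_l|\le Lb}\theta_i.$$

Lemma A1 gives $\tilde\theta_l\le C/L$ and $\sum_l\tilde\theta_l\le Cnb$. Compare $|H(U_i)|$ with its average over the sites within distance $Lb$. Since $\sup|\nabla H|\to0$,

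$$\sum_i|v_i||H(U_i)|\le Cb\sum_l\tilde\theta_l|H(U_l)|+o(nb^3)\le C\sqrt{nb^3/L}\,\|H\|+o(N).$$

Letting $L\to\infty$ shows that this sum is $o(N)$.

*(iv) Minimization.* By (A11), $R(H)\ge-o_p(N)$, and every $\lambda$ admits a choice with $R(H)=o_p(N)$. It follows from (A12) that $\check\rho-\rho$ minimizes

$$-\delta\tau\operatorname{tr}G+\tfrac12\beta D\delta^2$$

over the allowed interval, up to $o_p(N)$. This quadratic has curvature $\asymp N$ and unconstrained minimizer $\tau\operatorname{tr}G/(\beta D)$. Lemma A2 and (A6) give the stated formula. If $\rho\ne0$, then $A_1\ne0$. Since $\rho$ is interior to the interval, the bias vanishes exactly when $nb^{m+3}\to\infty$. $\square$
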